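# A Direct Proof of Subdifferential Estimates for Discrete Optimal Control Problems with Linear Dynamics and Nondifferentiable Costs

Claude

*Autonomous unpublished manuscript*

**Abstract** An, Huong and Xu used an adjoint system to estimate the regular and limiting subdifferentials of the optimal value function of a finite-dimensional discrete control problem with linear dynamics. They assume closed convex initial and control sets, lower semicontinuous and lower regular costs, a relative interior condition, and a qualification condition on singular subgradients. The limiting estimate also needs inner semicontinuity of the solution map. We prove both estimates together from the definitions, by one penalization and one summation by parts. The relative interior condition always holds, and convexity of the sets can be dropped. Lower semicontinuity is understood near the reference point, since an example shows that the estimates fail if it is assumed at that point only. For real-valued convex costs and convex sets, the argument gives an exact formula wherever an optimal solution exists.

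**Keywords** Discrete optimal control · Optimal value function · Subdifferentials · Adjoint equation · Penalization

**Mathematics Subject Classification** 49J53 · 49K40 · 90C31 · 93C55

## 1 Introduction

In a discrete optimal control problem, decisions are taken in finitely many stages, and the data often contain parameters, such as the demands in an inventory model [3]. The optimal value is usually a nonsmooth function of these parameters, so its sensitivity is described by subgradients.

For linear dynamics and differentiable costs, adjoint estimates of these subgradients are due to Kien et al. [5], Chieu and Yao [4], and Toan and Yao [15]. An and Toan [2] treated convex costs. An, Huong and Xu [1] allowed costs that are neither convex nor differentiable. Their main result [1, Thm. 7] estimates the regular subdifferential. Its companions concern the limiting subdifferential [1, Thm. 8] and the convex case [1, Thm. 10].

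The proofs in [1], the only ones known to us, pass through two classes of abstract parametric programs and a coderivative formula. They rely on the sum rule for lower semicontinuous functions [9], theorems on marginal functions [9, 10, 12], and the intersection rule for convex normal cones [10]. Related work on discrete systems also rests on calculus rules. Shvartsman's proof of the nonsmooth maximum principle [14] uses a multiplier rule and a chain rule, and Pang's sensitivity analysis [11] uses coderivative chain rules.

This paper proves the three theorems without those tools. Two features of the problem make this possible.

- The stage costs depend on disjoint groups of variables. At an unconstrained minimum, one can therefore vary each group separately, and no sum rule is needed.
- The parameter, the initial state and the controls can be chosen independently, and they determine the trajectory. Normals to the admissible set can therefore be computed by a telescoping sum, and no intersection rule is needed.

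Both techniques that we use are classical. Penalizing constraints and then normalizing the multipliers is the method of McShane [7], and it appears in nonsmooth form in Mordukhovich [8]; see also [13]. Recently, Lara and Ramos [6, Thm. 2] used the squared distance penalty to obtain a Fritz John condition for a lower semicontinuous function on a closed convex set. The telescoping sum is the usual adjoint computation; see [3, Chap. 3]. Our contribution is to apply the penalty directly to the inequality defining a subgradient of the value function, so that one short argument replaces the whole chain of results in [1].

Section 2 states the problem and the definitions. Section 3 contains the only lemma, and Section 4 proves the theorems. Sections 5 and 6 give examples and final comments.

All spaces are finite-dimensional and Euclidean, products carry the Euclidean norm, and $A^*$ is the adjoint of a linear operator $A$.

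## 2 Preliminaries

We first describe the control problem and then recall the subdifferentials involved.

### 2.1 Problem Formulation

Fix an integer $N\ge1$. For a parameter $w=(w_0,\dots,w_{N-1})\in W$, we seek states $x=(x_0,\dots,x_N)\in X$ and controls $u=(u_0,\dots,u_{N-1})\in U$ that minimize

$$\sum_{k=0}^{N-1}h_k(w_k,x_k,u_k)+h_N(x_N)\tag{2.1}$$

subject to

$$x_{k+1}=A_kx_k+B_ku_k+T_kw_k\qquad(0\le k<N),\tag{2.2}$$

$$x_0\in C,\qquad u_k\in\Omega_k\qquad(0\le k<N).\tag{2.3}$$

Here $w_k,x_k,u_k$ lie in spaces $W_k,X_k,U_k$, the operators $A_k,B_k,T_k$ are linear, and the functions $h_k$ are real-valued. The sets $C$ and $\Omega_k$ are nonempty and, except in Theorem 2, convex.

Write $z=(x,u)$ and $p=(w,z)\in P:=W\times X\times U$. We split every $p\in P$ into the disjoint *blocks*

$$p_k=(w_k,x_k,u_k)\quad(0\le k<N),\qquad p_N=x_N.$$

Put $\tilde h_k(p)=h_k(p_k)$ and $f=\tilde h_0+\dots+\tilde h_N$. The *admissible set* $F$ consists of all $p$ satisfying (2.2) and (2.3); in [1] it is written $\operatorname{gph}G\cap(W\times K)$. The *optimal value function* and the *solution map* are

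$$V(w)=\inf\{f(w,z)\mid(w,z)\in F\},\qquad S(w)=\{z\mid (w,z)\in F,\ f(w,z)=V(w)\}.$$

### 2.2 Auxiliary Concepts

Let $\bar y$ be a point of a set $E$. The *regular normal cone* $\widehat N(\bar y,E)$ consists of the vectors $v$ with $\langle v,y-\bar y\rangle\le o(\|y-\bar y\|)$ for $y\in E$. The *limiting normal cone* $N(\bar y,E)$ consists of the limits of vectors $v^j\in\widehat N(y^j,E)$, where $y^j\in E$ and $y^j\to\bar y$. For convex $E$, both cones equal $\{v\mid\langle v,y-\bar y\rangle\le0\ \text{for all }y\in E\}$.

Let an extended-real-valued function $\varphi$ be finite at $\bar y$. The *regular subdifferential* $\widehat\partial\varphi(\bar y)$ is the set of $v$ such that

$$\varphi(y)\ge\varphi(\bar y)+\langle v,y-\bar y\rangle+o(\|y-\bar y\|).\tag{2.4}$$

Equivalently, $(v,-1)$ is a regular normal to $\operatorname{epi}\varphi$ at $(\bar y,\varphi(\bar y))$; see [13, Thm. 8.9]. The *limiting subdifferential* $\partial\varphi(\bar y)$ and the *singular subdifferential* $\partial^\infty\varphi(\bar y)$ consist of the $v$ for which $(v,-1)$ and $(v,0)$, respectively, are limiting normals there. The function is *lower regular* at $\bar y$ if $\partial\varphi(\bar y)=\widehat\partial\varphi(\bar y)$.

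Write $y^j\xrightarrow{\varphi}\bar y$ if $y^j\to\bar y$ and $\varphi(y^j)\to\varphi(\bar y)$. We use the definitions in the following form.

**(F1)** $v\in\partial\varphi(\bar y)$ if and only if there are $y^j\xrightarrow{\varphi}\bar y$ and $v^j\in\widehat\partial\varphi(y^j)$ with $v^j\to v$.

**(F2)** If $y^j\xrightarrow{\varphi}\bar y$, $v^j\in\widehat\partial\varphi(y^j)$, $t_j\to0^+$ and $t_jv^j\to v$, then $v\in\partial^\infty\varphi(\bar y)$.

For (F2) and the "if" part of (F1), pass to the limit in the regular normals $t_j(v^j,-1)$ and $(v^j,-1)$. For the "only if" part, note that a regular normal to the epigraph with negative last component occurs only at a point of the graph, and rescale it.

Finally, $S$ is *$V$-inner semicontinuous* at $(\bar w,\bar z)$ if, whenever $w^j\xrightarrow{V}\bar w$, one can choose $z^j\in S(w^j)$ with a subsequence tending to $\bar z$.

## 3 Normals to the Admissible Set

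Let $g\in P$ have blocks $g_k=(a_k,b_k,c_k)\in W_k\times X_k\times U_k$ for $k<N$, and $g_N\in X_N$. Define its *costates* by

$$\lambda_N=g_N,\qquad\lambda_k=b_k+A_k^*\lambda_{k+1}\quad(k=N-1,\dots,0).\tag{3.1}$$

**Lemma 1** *Let $\bar p=(\bar w,\bar x,\bar u)\in F$ and $w^*\in W$. Then $(w^*,0)-g\in N(\bar p,F)$ if and only if*

$$-\lambda_0\in N(\bar x_0,C),\qquad-c_k-B_k^*\lambda_{k+1}\in N(\bar u_k,\Omega_k),\qquad w_k^*=a_k+T_k^*\lambda_{k+1}\qquad(0\le k<N).\tag{3.2}$$

*Proof* If $p$ satisfies (2.2), then

$$\langle b_k,x_k\rangle=\langle\lambda_k,x_k\rangle-\langle\lambda_{k+1},x_{k+1}\rangle+\langle\lambda_{k+1},B_ku_k+T_kw_k\rangle.$$

Summing over $k<N$ gives

$$\langle(w^*,0)-g,p\rangle=\langle-\lambda_0,x_0\rangle+\sum_{k<N}\langle-c_k-B_k^*\lambda_{k+1},u_k\rangle+\sum_{k<N}\langle w_k^*-a_k-T_k^*\lambda_{k+1},w_k\rangle.\tag{3.3}$$

Apply this identity to $p-\bar p$, where $p$ runs through the convex set $F$. The variables $x_0\in C$, $u_k\in\Omega_k$ and $w_k\in W_k$ vary independently. So the right-hand side is always nonpositive exactly when each of its terms is, and this is (3.2). □

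*Remark 1* Let $Mz=(x_{k+1}-A_kx_k-B_ku_k)_{k<N}$, $Tw=(T_kw_k)_{k<N}$, and $K=\{z\mid z\text{ satisfies (2.3)}\}$. In [1], normals to $F$ are computed under the assumption

$$M(\operatorname{ri}K)\cap\operatorname{rge}T\ne\emptyset,\tag{A1}$$

where ri denotes relative interior and rge denotes range. We do not use (A1), and in fact it always holds. Choose $x_0\in\operatorname{ri}C$ and $u_k\in\operatorname{ri}\Omega_k$, and solve (2.2) with $w=0$. Then $z\in\operatorname{ri}K$ and $Mz=0\in\operatorname{rge}T$.

## 4 Differential Stability of the Control Problem

Throughout this section, $\bar z=(\bar x,\bar u)\in S(\bar w)$ and $\bar p=(\bar w,\bar z)$. In particular, $V(\bar w)$ is finite.

### 4.1 Nonconvex Case

The qualification condition of [1] is

$$\left.\begin{array}{l}v_k\in\partial^\infty\tilde h_k(\bar p)\ \ (0\le k\le N),\quad n\in N(\bar p,F)\\ v_0+\dots+v_N+n=0\end{array}\right\}\ \Longrightarrow\ v_0=\dots=v_N=n=0.\tag{A2}$$

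Cases (a) and (b) of the next theorem give Theorems 7 and 8 of [1], respectively.

**Theorem 1** *Let $C$ and all $\Omega_k$ be closed and convex, let each $h_k$ be lower semicontinuous near $\bar p_k$, and let (A2) hold. Suppose that either*

(a) *$w^*\in\widehat\partial V(\bar w)$, or*

(b) *$w^*\in\partial V(\bar w)$ and $S$ is $V$-inner semicontinuous at $(\bar w,\bar z)$.*

*Then there are $g_k\in\partial h_k(\bar p_k)$, $0\le k\le N$, which together with their costates satisfy (3.2).*

*If, moreover, each $h_k$ is lower regular at $\bar p_k$, then there are $x_0^*\in N(\bar x_0,C)$, $u_k^*\in N(\bar u_k,\Omega_k)$ and $\tilde x_k^*\in X_k$ such that*

$$\begin{cases}\tilde x_N^*\in\widehat\partial h_N(\bar x_N),\\ \tilde x_k^*\in\widehat\partial_{x_k}h_k(\bar p_k)+A_k^*\tilde x_{k+1}^*&(1\le k<N),\\ x_0^*\in-\widehat\partial_{x_0}h_0(\bar p_0)-A_0^*\tilde x_1^*,\\ u_k^*\in-\widehat\partial_{u_k}h_k(\bar p_k)-B_k^*\tilde x_{k+1}^*&(0\le k<N),\\ w_k^*\in\widehat\partial_{w_k}h_k(\bar p_k)+T_k^*\tilde x_{k+1}^*&(0\le k<N).\end{cases}\tag{4.1}$$

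*A subscript on $\widehat\partial$ denotes the regular subdifferential in that variable, with the others fixed.*

*Proof* **Step 1: the subgradient inequality.** There are sequences $q^j=(w^j,z^j)\to\bar p$ and $v^j\to w^*$ with

$$z^j\in S(w^j),\qquad v^j\in\widehat\partial V(w^j),\qquad f(q^j)=V(w^j)\to f(\bar p).$$

In case (a), take constant sequences. In case (b), use (F1) and inner semicontinuity, and pass to a subsequence.

For $p=(w,z)\in F$ we have $f(p)\ge V(w)$, with equality at $q^j$. By (2.4), there is a closed ball $\mathbb B_j$ with center $q^j$ and radius $r_j\in(0,1/j)$ such that

$$f(p)-f(q^j)-\langle v^j,w-w^j\rangle\ge-r_j/j\qquad\text{for all }p\in F\cap\mathbb B_j.$$

Let $\Sigma_j$ be the boundary of $\mathbb B_j$. The function

$$\psi_j(p)=f(p)-f(q^j)-\langle v^j,w-w^j\rangle+\frac{2}{jr_j}\|p-q^j\|^2$$

then vanishes at $q^j$ and is positive on $F\cap\Sigma_j$. After discarding finitely many $j$, it is also lower semicontinuous on $\mathbb B_j$.

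**Step 2: penalization.** Let $d$ be the distance to the closed set $F$. The compact sets

$$\{p\in\Sigma_j\mid\psi_j(p)+m\,d(p)^2\le0\},\qquad m=1,2,\dots,$$

decrease with $m$. They have no common point, because $\psi_j>0$ on $F\cap\Sigma_j$. Hence one of them, with index $m_j$, is empty. Since $\psi_j+m_jd^2$ vanishes at $q^j$, it attains its minimum over $\mathbb B_j$ at an interior point $p^j$, and $\psi_j(p^j)\le0$.

Let $y^j$ be a point of $F$ nearest to $p^j$, and put $n^j=2m_j(p^j-y^j)$. For $p\in F$, expanding $\|p-p^j\|^2\ge\|y^j-p^j\|^2$ gives

$$\langle n^j,p-y^j\rangle\le m_j\|p-y^j\|^2.\tag{4.2}$$

Thus $n^j\in\widehat N(y^j,F)$.

We have $d\le\|\cdot-y^j\|$, with equality at $p^j$. So $p^j$ is an unconstrained local minimizer of $\psi_j+m_j\|\cdot-y^j\|^2$. This function is $f$ plus a quadratic polynomial, whose gradient at $p^j$ is $-g^j$, where

$$g^j=(v^j,0)-\frac{4}{jr_j}(p^j-q^j)-n^j.$$

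The middle term has norm at most $4/j$. Varying only the $k$th block of $p$ and using (2.4), we conclude that

$$g_k^j\in\widehat\partial h_k(p_k^j)\quad(0\le k\le N),\qquad g^j+n^j\to(w^*,0).\tag{4.3}$$

**Step 3: passage to the limit.** Since $\|p^j-y^j\|\le\|p^j-q^j\|\le r_j$, both $p^j$ and $y^j$ tend to $\bar p$. From $\psi_j(p^j)\le0$ we get $\limsup_j f(p^j)\le f(\bar p)$. Each summand of $f$ is lower semicontinuous at $\bar p$, so $h_k(p_k^j)\to h_k(\bar p_k)$ for every $k$.

Suppose that $(g^j)$ is unbounded. Along a subsequence, $t_j:=1/\|g^j\|\to0$ and $t_jg^j\to g\ne0$. By (4.3), $-g=\lim t_jn^j\in N(\bar p,F)$. Regard $g_k^j$ and $g_k$ as vectors of $P$ whose other blocks are zero. Then $g_k^j\in\widehat\partial\tilde h_k(p^j)$ by (2.4), so $g_k\in\partial^\infty\tilde h_k(\bar p)$ by (F2). As $g_0+\dots+g_N+(-g)=0$, this contradicts (A2).

Hence a subsequence of $(g^j)$ converges to some $g$. By (4.3) and (F1),

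$$g_k\in\partial h_k(\bar p_k),\qquad(w^*,0)-g=\lim n^j\in N(\bar p,F).$$

Lemma 1 now gives (3.2).

Under lower regularity, $g_k\in\widehat\partial h_k(\bar p_k)$, so by (2.4) the components $a_k,b_k,c_k$ are partial regular subgradients. Then (4.1) holds with $\tilde x_k^*=\lambda_k$, $x_0^*=-\lambda_0$ and $u_k^*=-c_k-B_k^*\lambda_{k+1}$. □

*Remark 2* The wording of [1, Thm. 7] can be read as requiring lower semicontinuity only *at* $\bar p_k$. The sum rule used in its proof needs this property *near* $\bar p_k$, and Example 1 below shows that the theorem is false under the pointwise reading. Our hypothesis is therefore the reading that [1] requires.

The final section of [1] proposes replacing the convex sets by normally regular ones. For the upper estimates, the proof above covers all closed sets.

**Theorem 2** *Theorem 1 remains true for closed sets $C$ and $\Omega_k$ that need not be convex, with all its other assumptions retained and all normal cones understood in the limiting sense.*

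*Proof* Convexity was used only to obtain (3.2) from Lemma 1. Let $L$ be the linear map sending $s=(w,x_0,u)$ to the corresponding solution $p$ of (2.2). Then $F=L(D)$, where $D=W\times C\times\Omega_0\times\dots\times\Omega_{N-1}$.

Write $y^j=Ls^j$ with $s^j\in D$. Since $s^j$ consists of coordinates of $y^j$, it tends to $(\bar w,\bar x_0,\bar u)$. By (4.2),

$$\langle L^*n^j,s-s^j\rangle\le m_j\|L\|^2\|s-s^j\|^2\qquad(s\in D).$$

Varying one factor of $D$ at a time shows that each component of $L^*n^j$ is a regular normal to that factor. So each component of the limit $L^*((w^*,0)-g)$ is a limiting normal. Identity (3.3) displays these components, and (3.2) follows. □

### 4.2 Convex Case

For convex data, the reverse implication in Lemma 1 turns the estimate into an equality.

**Theorem 3** *Let all $h_k$ be real-valued and convex, and let $C$ and all $\Omega_k$ be convex, not necessarily closed. Then $w^*$ is a subgradient of $V$ at $\bar w$ in the sense of convex analysis if and only if there are $g_k\in\partial h_k(\bar p_k)$, $0\le k\le N$, which together with their costates satisfy (3.2).*

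*Proof* Let $w^*$ be such a subgradient, so that $w^*\in\widehat\partial V(\bar w)$. Real-valued convex functions are continuous. Hence, once the states are determined by (2.2), the cost is continuous in $(x_0,u)$. We may therefore replace $C$ and $\Omega_k$ by their closures without changing $V$, the optimality of $\bar z$, or the cones in (3.2).

If $(v,0)$ is normal to the convex set $\operatorname{epi}\tilde h_k$, then $v$ is normal to the whole space $P$, so $v=0$. Thus (A2) holds, and Theorem 1(a) applies.

Conversely, let the $g_k$ satisfy (3.2). For every $p=(w,z)\in F$, convexity and Lemma 1 give

$$f(p)\ge f(\bar p)+\langle g,p-\bar p\rangle\ge V(\bar w)+\langle w^*,w-\bar w\rangle.$$

Take the infimum over $z$. □

*Remark 3* Passing to the components of $g_k$ gives (4.1) with convex partial subdifferentials. If each $h_k$ is differentiable at $\bar p_k$, then $g_k=\nabla h_k(\bar p_k)$, and the resulting equations are necessary and sufficient. These are the two assertions of [1, Thm. 10].

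## 5 Illustrative Examples

The first example justifies Remark 2.

*Example 1* Let $N=1$, $W_0=X_0=U_0=C=\Omega_0=\mathbb R$ and $X_1=\mathbb R^2$. Take the dynamics $x_1=(u_0,0)$ and the costs

$$h_0=0,\qquad h_1(s,t)=\begin{cases}s,&t\ne0,\\ |s|,&t=0.\end{cases}$$

The cost of an admissible point is $|u_0|$. Hence $V\equiv0$, the map $S$ is constant, and $\bar p=0$ is optimal.

The function $h_1$ is continuous at the origin, and its epigraph is a dense subset of the half-space $\{(s,t,\alpha)\mid\alpha\ge s\}$. At any of its points, a set has the same regular normals as its closure. Therefore

$$\widehat\partial h_1(0)=\partial h_1(0)=\{(1,0)\},$$

and in the same way $\partial^\infty\tilde h_0(0)=\partial^\infty\tilde h_1(0)=\{0\}$. So the costs are lower semicontinuous and lower regular at the reference point, and (A1) and (A2) hold.

Nevertheless, (4.1) has no solution for $w^*=0\in\widehat\partial V(0)$. It forces $\tilde x_1^*=(1,0)$ and $u_0^*=-1$, whereas $N(0,\Omega_0)=\{0\}$.

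The second example shows that (3.2) can be sharper than (4.1).

*Example 2* Consider the problem of [1, Example 1], with $N=2$ and scalar variables:

$$\text{minimize}\quad(x_0+u_0)^3+(x_0+u_0)^2+|x_1-w_1|$$

subject to $x_1=w_0$, $x_2=-u_1$, $x_0\in[-2,0]$ and $u_0\ge1$. The costs are locally Lipschitz, so (A2) holds. Take $\bar w=0$, $\bar x=(-1,0,0)$ and $\bar u=(1,0)$.

System (4.1) gives $\widehat\partial V(0)\subset[-1,1]^2$, as found in [1]. In (3.2) we have $g_0=0$, $g_2=0$ and $g_1=(-\theta,\theta,0)$ with $|\theta|\le1$. Hence $\lambda_2=0$, $\lambda_1=\theta$, and

$$\widehat\partial V(0)\subset\{(\theta,-\theta)\mid|\theta|\le1\}.$$

This estimate is exact, since $V(w)=|w_0-w_1|$.

## 6 Concluding Remarks

The estimates of [1, Thms. 7 and 8] follow from the definitions, elementary compactness arguments and the identity (3.3), and [1, Thm. 10] is a short consequence. The proof uses no sum rule, intersection rule, marginal function theorem, coderivative or separation theorem.

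It also shows what each assumption does. Closedness and lower semicontinuity provide the penalized minimizers and the convergence of their costs. Inner semicontinuity supplies the starting sequence in case (b), and (A2) bounds the subgradients. Lower regularity serves only to pass from joint subgradients to partial ones.

The argument is finite-dimensional, and Lemma 1 depends on the absence of constraints on $x_1,\dots,x_N$. Problems with such constraints are not covered here.
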